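# A Square-Root Law for the Mean Peak Age of Information under Arrival Rate Control in Dense Static Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fresh the information in a dense wireless network can be kept by tuning only the common update arrival rate $\lambda_{\rm a}$. The network is a static, interference-limited Poisson bipolar network of density $\lambda$, with Rayleigh fading, path-loss exponent above two, and a fixed ALOHA access probability $\xi\in(0,1)$. The queues are bufferless, with or without preemption. We analyze their stationary behavior as $\lambda\to\infty$, with no independence approximation. For an explicit constant $\kappa$, the mean peak age of information (PAoI) switches at $\lambda_{\rm a}=e^{-(\kappa/2+o(1))\lambda}$. Above this rate, all its spatial moments are asymptotic to those of the saturated network. Below it, they are asymptotic to those of an isolated link. The optimal mean PAoI is therefore $e^{(\kappa/2+o(1))\lambda}$, the square root of the typical saturated value $e^{(\kappa+o(1))\lambda}$. If the network is confined to a fixed disc, the optimum is instead $\exp(\Theta(\lambda^{3/4}))$. For a cell of identical links, we also find the constant in this exponent.

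## I. Introduction

A sensor network used for real-time monitoring is useful only while its destinations hold recent measurements. Age of information (AoI) [2] and its peak version, PAoI [3], quantify this requirement. As more sensors share a channel, interference delays their updates. A designer can respond by lowering the medium access probability, or by generating updates less often. The second option is attractive because it needs no change to the access protocol.

Mankar, Abd-Elmagid and Dhillon [1] studied the spatial distribution of the mean PAoI in a static Poisson network. They observed numerically that the access probability is the more effective of the two controls when the density changes. This raises the question answered here: *if the access probability is fixed, how small can the mean PAoI of a dense network be made through the arrival rate alone?*

### A. Prior Art

The difficulty is that interference couples the queues. One approach replaces the interferers by saturated ones. The resulting *dominant system* can be analyzed through the local delay [4] and the meta distribution [5], and it bounds the AoI [6]. Following [7], the analysis in [1] adds a second step, in which the interferers are independently active at the rates they would have in the dominant system.

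Another approach treats the queues as independent and solves a fixed-point equation [8], [9]. The work closest to our question is that of Sun *et al.* [10]. Using a fixed point for a common success probability in a high-mobility model, they find that the optimal PAoI grows linearly with the density, even if only the arrival rate is tuned. For static networks, we show that linear growth is unattainable and that the two-step estimate overstates the optimal exponent by a factor of at least two.

Bistability of ALOHA goes back to Carleial and Hellman [11]. Later work treats mean-field stability [12], metastability in an uplink cell [13], and interacting queues on infinite grids [14]. To our knowledge, the optimal age of a static network with coupled queues has not been determined under arrival rate control.

Our proofs use several known ideas. Block constructions and their comparison with oriented percolation are standard for particle systems [15]. Deciding whether a region grows by testing a half-plane comes from threshold growth dynamics [16]. The finite cell is analyzed with the tree formula of Freidlin and Wentzell [17].

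### B. Contributions

The following results hold for the stationary model of Section II, with $\xi\in(0,1)$ fixed, under both queue disciplines.

1. We locate the jamming threshold of the infinite network on the exponential scale as $\lambda\to\infty$. On either side of it, we find every spatial moment of order $b\ge1$ up to a factor $1+o(1)$ (Theorem 1).
2. We deduce that arrival rate control achieves $e^{(\kappa/2+o(1))\lambda}$, whereas access probability control achieves $O(\lambda)$ (Corollary 1).
3. We show that bounded networks escape congestion through simultaneous deliveries. The optimum is $\exp((t_*+o(1))N^{3/4})$, with explicit $t_*$, for $N$ identical links (Theorem 2). It is $\exp(\Theta(\lambda^{3/4}))$ in a fixed disc (Theorem 3).

## II. System Model

We use the network of [1]. Link $i$ has destination $y_i$ and source $x_i$. The destinations form a Poisson point process of density $\lambda$ in the plane, and each source lies at distance $R$ from its destination in an independent uniform direction. We write $\Phi$ for this static configuration and add a typical link $0$ with $y_0=o$ and $x_0=(R,0)$.

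The distance $R$, the path-loss exponent $\alpha>2$, the SIR threshold $\beta>0$ and the access probability $\xi\in(0,1)$ are fixed. Put $\delta=2/\alpha$, $a=-\log(1-\xi)$, and

$$
g(x)=\beta R^\alpha\|x\|^{-\alpha},\qquad L=\log(1+g),\qquad J=-\log\Big(1-\xi+\frac{\xi}{1+g}\Big).
$$

Then $J\le\min\{a,L\}$ and $L\le g$. For $j\ne i$, let $g_{ij},L_{ij},J_{ij}$ be the values of these functions at $x_j-y_i$. For $j=i$ they are zero.

### A. Traffic Model and Queue Disciplines

In each slot, link $i$ has an arrival indicator $\omega_i\sim{\rm Ber}(\lambda_{\rm a})$ with $\lambda_{\rm a}\in(0,1]$, an access indicator $\chi_i\sim{\rm Ber}(\xi)$, and fading gains $h_{ij}\sim\exp(1)$ from all sources $j$. These are the *driving variables* of link $i$. All of them are independent.

A source holds at most one update and retransmits it until it is delivered. An arrival that finds the source occupied is dropped under the non-preemptive (NP) discipline. It replaces the held update under the preemptive (P) discipline.

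Let $\eta_i(n)=1$ if link $i$ is *busy*, meaning that it holds an update at the end of slot $n$. Otherwise it is *idle*. During slot $n$ it holds an update if $\sigma_i=\max\{\eta_i(n-1),\omega_i\}$ equals one. It delivers this update if

$$
\sigma_i\chi_i=1\quad\text{and}\quad h_{ii}>\sum_j g_{ij}h_{ij}\sigma_j\chi_j. \tag{1}
$$

The process $\eta$ is the same under both disciplines. It is also *monotone*: $\eta(n)$ is nondecreasing in $\eta(n-1)$, in the arrivals and in the $g_{ij}$. In particular, deleting links can only make the remaining links less busy.

Almost surely $\sum_jg_{ij}<\infty$ for all $i$. Given $\Phi$, the chain $\eta$ is therefore Feller on a compact space and has a stationary law. We fix any measurable choice of stationary law and run the chain for all $n\in\mathbb Z$. Uniqueness is not assumed, and all our estimates are uniform in this choice.

### B. Conditional Success Probability

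Given $\Phi$ and $\sigma$, a link $i$ that holds an update delivers it with probability $\xi\exp(-\sum_jJ_{ij}\sigma_j)$. In the dominant system, the conditional success probability of the typical link is thus $\mu^{\rm D}=\exp(-\sum_jJ_{0j})$. The probability generating functional gives [4], [5]

$$
\mathbb E[(\mu^{\rm D})^{-b}]=e^{\kappa_b\lambda},\qquad \kappa_b=\int_{\mathbb R^2}\big(e^{bJ(x)}-1\big)\,{\rm d}x. \tag{2}
$$

Also, $\lambda^{-1}\log(1/\mu^{\rm D})$ converges in probability to

$$
\kappa=\int_{\mathbb R^2}J(x)\,{\rm d}x=\frac{\pi^2R^2\beta^\delta}{\sin(\pi\delta)}\big(1-(1-\xi)^\delta\big). \tag{3}
$$

The closed form follows from $J=\log(1+g)-\log(1+(1-\xi)g)$. Note that $\kappa_b>b\kappa$.

### C. AoI Metric

**Definition 1 (Conditional mean PAoI).** The $k$-th peak age is the time spent in the system by the $(k-1)$-th delivered update, plus the time between deliveries $k-1$ and $k$. Its stationary mean per delivery at link $0$, given $\Phi$, is $\bar A_{\rm NP}$ or $\bar A_{\rm P}$. We write $\bar A$ for either one, and $P_b=\mathbb E[\bar A^b]$ for its spatial moments.

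Throughout, $b\ge1$ is fixed, $d=2$ for NP and $d=1$ for P. The letter $c$ denotes positive constants that may change between lines and do not depend on $\lambda$, $\lambda_{\rm a}$ or $\Phi$. Estimates are stated for large $\lambda$.

We use two standard Poisson tools [18]. Chernoff bounds follow from $\mathbb E\exp(\sum_j\varphi(x_j))=\exp(\lambda\int(e^\varphi-1))$. By the Mecke formula, a union bound over the links in a bounded set costs a factor $O(\lambda)$.

## III. AoI in the Infinite Network

The threshold has a geometric explanation. Deep inside a jammed region, a link needs about $e^{\kappa\lambda}$ slots to deliver. At the edge of a large jammed region it sees only a half-plane of busy links, and needs about $e^{\kappa\lambda/2}$ slots. The region should advance if updates arrive faster than this and retreat if they arrive more slowly.

To obtain moments, we must also control rare dense clusters, which can jam on their own. This is the purpose of Lemma 3.

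### A. Conditional Mean PAoI

Let $u=\mathbb P[\eta_0=0\mid\Phi]$ and $\mathcal Z_{\rm a}=1/\lambda_{\rm a}-1$.

**Lemma 1.** *The delivery rate of link $0$ is $\nu=\lambda_{\rm a}u$, and*

$$
\frac1\nu\le\bar A_{\rm P}\le\bar A_{\rm NP}=\frac2\nu-\mathcal Z_{\rm a},\qquad \bar A\le\frac2{\lambda_{\rm a}}+\frac{d}{\xi\mu^{\rm D}}. \tag{4}
$$

*In particular, $1\le\lambda_{\rm a}\bar A\le2/u-1+\lambda_{\rm a}$.*

*Proof.* Service periods begin at rate $\lambda_{\rm a}u$, and each ends in one delivery. The time between deliveries has mean $1/\nu$. It consists of a wait of mean $\mathcal Z_{\rm a}$ and a service period $T$. Every slot of service ends in a delivery with conditional probability at least $\xi\mu^{\rm D}$, so $\mathbb E[T]\le1/(\xi\mu^{\rm D})$.

The delivered update spends time $T$ in the system under NP. Arrivals to a busy link do not affect the deliveries. Hence, under P, this time is the minimum of $T$ and an independent geometric variable of mean $1/\lambda_{\rm a}$. These facts give (4). ∎

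### B. Draining a Group of Links

In this subsection $\Phi$ is fixed. An *epoch* is a block of $\tau$ consecutive slots. The first lemma shows that a lightly loaded group tends to remain so.

**Lemma 2.** *Let $\Gamma,\Gamma'$ be sets of links with $|\Gamma\cup\Gamma'|\le N$, and let $F$ be a set of links disjoint from both. Suppose that $N\tau\lambda_{\rm a}\le1$ and*

$$
\sum_{j\notin\Gamma'\cup F}J_{ij}+\sum_{j\in F}L_{ij}\le I\qquad\text{for all }i\in\Gamma.
$$

*For every $m>0$ there is an event $G$, determined by the epoch's driving variables of the links outside $F$, such that*

$$
\mathbb P[G^c]\le(N\tau\lambda_{\rm a})^m+N2^N\exp\big(-\tau\xi e^{-I-3am}\big). \tag{5}
$$

*On $G$, if at most $2m$ links of $\Gamma'$ are busy at the start of the epoch, then at most $m$ links of $\Gamma$ are busy at its end, and each of these had an arrival during the epoch.*

*Proof.* Let $G$ require two things. First, at most $m$ links of $\Gamma\cup\Gamma'$ have an arrival. Second, for every $i\in\Gamma$ and every $S\subset\Gamma'$ with $|S|\le3m$, some slot satisfies

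$$
\chi_i=1,\qquad h_{ii}>\sum_{j\in S\cup(\Gamma'\cup F)^c}g_{ij}h_{ij}\chi_j+\sum_{j\in F}g_{ij}h_{ij}. \tag{6}
$$

Each slot satisfies (6) with probability at least $\xi e^{-I-3am}$, which gives (5).

On $G$, take $S$ to be the links of $\Gamma'$ that are initially busy or have an arrival. No other link of $\Gamma'$ transmits during the epoch. Thus each $i\in\Gamma$ is idle after its slot (6), and only a later arrival can make it busy again. ∎

A heavily loaded group can be emptied by a rare event. The probability cost of silencing the other sources is paid once per slot, so it is cheaper to deliver many updates in the same slot.

**Lemma 3.** *Let $\Gamma\subset\Gamma''$ be finite sets of links with $0\in\Gamma$. Let $\lambda_{\rm a}\le1/2$, let $q\le\tau$ be a positive integer, and put*

$$
\Psi=(a+1)q|\Gamma''|+|\Gamma|\log\frac1\xi+\frac1q\sum_{i,j\in\Gamma}L_{ij}+\sum_{i\in\Gamma}\sum_{j\notin\Gamma''}L_{ij}. \tag{7}
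$$

*Suppose that, with probability at least $1-\varepsilon$, a stationary epoch has the following property: if at most $m$ links of $\Gamma$ are busy at its start, then at most $m$ are busy at its end, and each of these had an arrival during it. Then*

$$
1-u\le2\varepsilon e^\Psi+\tau\lambda_{\rm a}. \tag{8}
$$

*Proof.* Split $\Gamma$ into $q$ possibly empty batches so that the sum of $L_{ij}$ over ordered pairs in the same batch is at most $q^{-1}\sum_{i,j\in\Gamma}L_{ij}$. A uniformly random assignment has this value on average, so such a split exists.

Require the following in the last $q$ slots of the epoch:

- No link of $\Gamma$ has an arrival.
- In the $l$-th of these slots, the links of $\Gamma''$ with $\chi_i=1$ are exactly those of batch $l$.
- In that slot, each $i$ in batch $l$ has $h_{ii}>\sum_jg_{ij}h_{ij}$, where $j$ ranges over the batch and over all links outside $\Gamma''$.

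This event has probability at least $e^{-\Psi}$, is independent of the initial state, and leaves all of $\Gamma$ idle. If $x$ is the stationary probability that more than $m$ links of $\Gamma$ are busy, then $x\le(1-e^{-\Psi})x+\varepsilon$. Hence $x\le\varepsilon e^\Psi$. Finally, $1-u\le x+\varepsilon+\tau\lambda_{\rm a}$. ∎

### C. A Block Construction for the Coupled Queues

Fix $\theta>0$ with $\theta\ne\kappa/2$, and set $\gamma=|\theta-\kappa/2|/6$. We treat two cases together.

- **Case (a):** $\theta<\kappa/2$ and $\lambda_{\rm a}\ge e^{-\theta\lambda}$.
- **Case (b):** $\theta>\kappa/2$ and $\lambda_{\rm a}\le e^{-\theta\lambda}$.

Let $\bar J(y)$ be the average of $J(y+Re)$ over unit vectors $e$. This function is radial and has total mass $\kappa$. Choose $s\in(0,1]$ so that a half-plane at distance $s$ from the origin has $\bar J$-mass above $\kappa/2-\gamma$. Then choose $\rho\ge3$ so that the same holds for a disc of radius $\rho/3$ at distance $s$ from the origin.

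Write $\mathcal B(z,\rho)$ for the disc with center $z$ and radius $\rho$. Every point of $\mathcal B(z,\rho+s)$ is at distance $s$ from some disc of radius $\rho/3$ contained in $\mathcal B(z,\rho)$. Therefore

$$
\int_{\mathcal B(z,\rho)}\bar J(y'-y)\,{\rm d}y'\ge\frac\kappa2-\gamma\qquad\text{for all }y\in\mathcal B(z,\rho+s), \tag{9}
$$

and the integral over the complement is at most $\kappa/2+\gamma$.

Choose $K>\rho+s+R+1$ so large that

$$
f(y)=\mathbf 1\{\|y\|>K\}\,\beta R^\alpha(\|y\|-\rho-s-R)^{-\alpha}
$$

has integral at most $\gamma/2$. Put $M=2\pi K^2e^{ab}$.

The points of $s\mathbb Z^2$ are called *sites*. For a site $z$, let $\Lambda_z\subset\Lambda_z^+\subset\Lambda_z^K$ be the sets of links whose destinations lie within distance $\rho$, $\rho+s$ and $K$ of $z$. The set $\Lambda_z^+$ contains $\Lambda_{z'}$ for each of the four neighbors $z'$ of $z$. Also, $L_{ij}\le f(y_j-z)$ whenever $i\in\Lambda_z^+$ and $j\notin\Lambda_z^K$.

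**Definition 2 (Good and anchored sites).** A site $z$ is *good* if $|\Lambda_z^K|\le M\lambda$ and, for all $i\in\Lambda_z^+$,

$$
\text{in case (a):}\qquad\sum_{j\in\Lambda_z}J_{ij}\ge(\kappa/2-2\gamma)\lambda; \tag{10}
$$

$$
\text{in case (b):}\qquad\sum_{j\in\Lambda_z^K\setminus\Lambda_z}J_{ij}\le(\kappa/2+2\gamma)\lambda. \tag{11}
$$

In case (b) we also require $\sum_jf(y_j-z)\le\gamma\lambda$. Other sites are *bad*. A site is *anchored* if it starts an infinite self-avoiding nearest-neighbor path of good sites.

In case (a) we also use the tilted law $\tilde{\mathbb P}$ of $\Phi$, which has density $(\mu^{\rm D})^{-b}e^{-\kappa_b\lambda}$. Under this law, $\Phi$ is Poisson with its intensity multiplied by $e^{bJ(x)}\in[1,e^{ab}]$, where $x$ is the source position.

**Lemma 4.** *The following hold under $\mathbb P$, and in case (a) also under $\tilde{\mathbb P}$.*

1. *Each site is anchored with probability at least $1-e^{-c\lambda}$.*
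2. *For all constants $C,W>0$ there is a constant $D$ such that, except with probability $O(e^{-C\lambda})$, there exists $r\in[1,D]$ for which all sites with $r-1\le\|z\|\le r+W+1$ are anchored.*

*Proof.* See Appendix A. ∎

The next lemma turns local spreading into a statement about every stationary law.

**Lemma 5.** *Fix $\Phi$ and an epoch length, and attach to each site $z$ a set $\mathcal S_z$ of configurations $\eta$. Suppose that each good site has events $G_z,G_z'$, determined by the driving variables of an epoch, with these properties.*

1. *$G_z$ involves only the driving variables of $\Lambda_z^K$, and $\mathbb P[G_z^c]\le\varepsilon$. On $G_z$, an epoch that starts in $\mathcal S_z$ ends in $\mathcal S_z$ and in $\mathcal S_{z'}$ for all four neighbors $z'$.*
2. *The probabilities $\mathbb P[G_z']$ have a positive lower bound over the good sites. On $G_z'$, the epoch ends in $\mathcal S_z$ from any initial state.*

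*There are $c,\varepsilon_0>0$, depending only on $K/s$, such that if $\varepsilon\le\varepsilon_0$, then $\mathbb P[\eta\notin\mathcal S_z\mid\Phi]\le\varepsilon^c$ for every anchored $z$.*

*Proof.* See Appendix B. ∎

### D. Conditional Activity

**Lemma 6.** *Let $z$ be anchored. In case (a),*

$$
\mathbb P[\text{more than }\lambda^{7/8}\text{ links of }\Lambda_z\text{ are idle}\mid\Phi]\le e^{-c\lambda^{5/4}}. \tag{12}
$$

*In case (b), for every fixed $\epsilon\in(0,\gamma/(3a)]$ and some $c=c(\epsilon)$,*

$$
\mathbb P[\text{more than }\epsilon\lambda\text{ links of }\Lambda_z\text{ are busy}\mid\Phi]\le e^{-c\lambda^2}. \tag{13}
$$

*Proof.* We verify the hypotheses of Lemma 5 at each good site $z$, taking $\mathcal S_z$ to be the complement of the event in (12) or (13).

*Case (a).* Put $m=\lambda^{7/8}$ and $\tau=\lceil e^{(\theta+\gamma)\lambda}\rceil$. By monotonicity we may delete all links outside $\Lambda_z^+$. Start this finite system in $\mathcal S_z$. As long as at most $m$ deliveries have occurred, at most $2m$ links of $\Lambda_z$ are idle. By (10), each link then delivers in the next slot with probability at most

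$$
e^{-(\kappa/2-2\gamma)\lambda+2am}\le e^{-(\theta+3\gamma)\lambda}. \tag{14}
$$

Consider the slots of the epoch up to and including the first at which the number of deliveries exceeds $m$. The probability that more than $\lambda^{1/4}$ of them contain a delivery is at most

$$
\big(\tau M\lambda e^{-(\theta+3\gamma)\lambda}\big)^{\lambda^{1/4}}\le e^{-\gamma\lambda^{5/4}}.
$$

Distances within $\Lambda_z^+$ are bounded, so $L_{ij}\ge c$ for distinct links there. By (1), a given set of $k$ links delivers in a given slot with probability at most $e^{-ck(k-1)}$. Thus some slot contains more than $\lambda^{5/8}$ deliveries with probability at most $\tau2^{M\lambda}e^{-c\lambda^{5/4}}$. Outside these two events, the epoch contains at most $m$ deliveries.

Let $G_z$ be the event that there are at most $m$ deliveries for each of the at most $2^{M\lambda}$ initial states in $\mathcal S_z$, and that every link of $\Lambda_z^+$ has an arrival. The last requirement fails with probability at most $M\lambda\exp(-e^{\gamma\lambda})$. Hence $\mathbb P[G_z^c]\le e^{-c\lambda^{5/4}}$. On $G_z$, a link can end the epoch idle only if it delivered, so at most $m$ links of $\Lambda_z^+$ end idle.

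For $G_z'$, require $\omega_i=1$ and $\chi_i=0$ in the last slot for all $i\in\Lambda_z$. This has probability at least $(\lambda_{\rm a}(1-\xi))^{M\lambda}$.

*Case (b).* Apply Lemma 2 with

$$
\Gamma=\Lambda_z^+,\quad\Gamma'=\Lambda_z,\quad F=(\Lambda_z^K)^c,\quad I=(\theta-3\gamma)\lambda,\quad m=\epsilon\lambda,\quad\tau=\lceil e^{(\theta-\gamma)\lambda}\rceil.
$$

The interference hypothesis holds because $z$ is good and $\theta-3\gamma=\kappa/2+3\gamma$. Since $\tau\lambda_{\rm a}\le2e^{-\gamma\lambda}$ and $\tau e^{-I-3am}\ge e^{\gamma\lambda}$, we obtain $G_z$ with $\mathbb P[G_z^c]\le e^{-c\lambda^2}$.

For $G_z'$, require that $\Lambda_z$ has no arrivals and that its $l$-th link satisfies (6), with $S=\Lambda_z$, in the $l$-th slot. This has probability at least $[(1-\lambda_{\rm a})^\tau\xi e^{-I-aM\lambda}]^{M\lambda}>0$. ∎

### E. Moments of $\bar A$

**Theorem 1.** *Fix $\xi\in(0,1)$, $b\ge1$ and $\theta>0$, and let $\lambda\to\infty$. The following limits hold under both disciplines, uniformly over the stationary laws and the stated arrival rates.*

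*(a) If $\theta<\kappa/2$ and $\lambda_{\rm a}\ge e^{-\theta\lambda}$, then $\xi\mu^{\rm D}\bar A\to d$ in probability, and*

$$
P_b=(1+o(1))\,(d/\xi)^b\,e^{\kappa_b\lambda}.
$$

*(b) If $\theta>\kappa/2$ and $\lambda_{\rm a}\le e^{-\theta\lambda}$, then $\mathbb E|\lambda_{\rm a}\bar A-1|^b\to0$. In particular,*

$$
P_b=(1+o(1))\,\lambda_{\rm a}^{-b}.
$$

*Proof of (a).* Put $\ell=\lambda^{3/(\alpha-2)}$. By Lemma 4 and Markov's inequality, the following hold with probability tending to one under both $\mathbb P$ and $\tilde{\mathbb P}$. All sites in $\mathcal B(o,\ell+1)$ are anchored, at most $\lambda^2\ell^2$ destinations lie in $\mathcal B(o,\ell)$, and

$$
\sum_{\|y_j\|>\ell}J_{0j}\le\frac1\lambda,\qquad\sum_{\|y_j\|>\log\lambda}J_{0j}\le\frac{\gamma\lambda}2,\qquad\sum_jJ_{0j}\le\lambda^{9/8}.
$$

Fix such a $\Phi$ and let $X=\sum_jJ_{0j}(1-\eta_j)$. Since $\sigma_j\ge\eta_j(n-1)$, we have $\nu\le\xi\mu^{\rm D}\,\mathbb E[e^X\mid\Phi]$.

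A link $j$ with $\|y_j\|\le\ell$ belongs to $\Lambda_z$ for some anchored $z$. By (12) and (14), its delivery rate satisfies

$$
\lambda_{\rm a}\mathbb P[\eta_j=0\mid\Phi]\le e^{-(\theta+3\gamma)\lambda}+e^{-c\lambda^{5/4}}.
$$

It is therefore idle with probability at most $2e^{-3\gamma\lambda}$. A union bound gives $\mathbb P[X>1/\lambda\mid\Phi]\le e^{-2\gamma\lambda}$.

The links with $\|y_j\|\le\log\lambda$ are covered by $O(\log^2\lambda)$ sets $\Lambda_z$ with $z$ anchored. By (12), they contribute $O(\lambda^{7/8}\log^2\lambda)$ to $X$, except with probability $e^{-c\lambda^{5/4}}$. Hence $\mathbb P[X>\gamma\lambda\mid\Phi]\le e^{-c\lambda^{5/4}}$, and

$$
\mathbb E[e^X\mid\Phi]\le e^{1/\lambda}+e^{-\gamma\lambda}+e^{\lambda^{9/8}-c\lambda^{5/4}}=1+o(1).
$$

Since $\theta<\kappa$, we have $\mu^{\rm D}/\lambda_{\rm a}\to0$ in probability under $\mathbb P$. The same holds under $\tilde{\mathbb P}$, where $\mu^{\rm D}$ is stochastically smaller. Lemma 1 now gives $\xi\mu^{\rm D}\bar A\to d$ in probability under both laws. Consequently,

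$$
P_b=\xi^{-b}e^{\kappa_b\lambda}\,\tilde{\mathbb E}\big[(\xi\mu^{\rm D}\bar A)^b\big]\ge(1-o(1))(d/\xi)^be^{\kappa_b\lambda}.
$$

By (2), (4) and Minkowski's inequality, $P_b^{1/b}\le2e^{\theta\lambda}+(d/\xi)e^{\kappa_b\lambda/b}$. This matches the lower bound because $\kappa_b/b>\theta$.

*Proof of (b).* The origin need not be anchored, and the bound $e^{-c\lambda}$ on this event is too weak for moments. We therefore surround the origin by an anchored annulus and empty the inside using Lemma 3.

*Step 1 (The environment).* Fix $C>\kappa_{2b}$ and put $t=2(C+2)/\kappa$. Choose $W>R$ with $\int_{\|x\|>W-R}(e^{tJ}-1)\le1$, and take $D$ from Lemma 4. For a large constant $M'$, the following hold outside an event $\mathcal N$ of probability $O(e^{-C\lambda})$.

- **(E1)** There is a radius $r\in[1,D]$ as in Lemma 4.
- **(E2)** Every link with $\|y_i\|\le D$ satisfies $\sum_{j\ne0:\,\|y_j-y_i\|>W}J_{ij}\le\kappa\lambda/2$.
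- **(E3)** At most $M'\lambda$ links have $\|y_i\|\le D+W$, and each of them satisfies $\sum_jL_{ij}\le M'\lambda$.
- **(E4)** At most $4\lambda^{5/4}$ links have $\|y_j\|\le\lambda^{1/8}$, and $\sum_{\|y_j\|>\lambda^{1/8}}\|y_j\|^{-\alpha}\le M'\lambda^{1-(\alpha-2)/8}$.

For (E2), the Chernoff bound with parameter $t$ gives probability at most $e^{-(C+1)\lambda}$ per link. For the sums in (E3), use the parameter $\delta/2$. The function $e^{\delta L/2}-1$ is integrable, since it is $O(\|x\|^{-1})$ near zero and $O(\|x\|^{-\alpha})$ at infinity. This also makes the typical link's factor $e^{\delta L_{i0}/2}$ integrable in the Mecke formula. For the sum in (E4), multiply by $\lambda^{\alpha/8}$. The result has terms at most one and mean of order $\lambda^{5/4}$, so it exceeds twice its mean with probability at most $e^{-c\lambda^{5/4}}$. The two bounds on numbers of links are Poisson tail bounds.

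*Step 2 (The inner links).* Fix $\Phi\notin\mathcal N$. Let $\Gamma\subset\Gamma'\subset\Gamma''$ be the sets of links with destinations within distance $r$, $r+W$ and $\lambda^{1/8}$ of the origin. Put $m=\gamma\lambda/(3a)$ and $\tau=\lceil e^{(\theta-\gamma)\lambda}\rceil$.

By (E1), $\Gamma'\setminus\Gamma$ is covered by at most $n_*$ sets $\Lambda_z$ with $z$ anchored, where $n_*$ is a constant. Apply (13) with $\epsilon=\gamma/(3an_*)$. Except with probability $e^{-c\lambda^2}$, at most $m$ links of $\Gamma'\setminus\Gamma$ are busy at the start of an epoch.

By (E2) and (E3), Lemma 2 applies with $F=\emptyset$, $I=\kappa\lambda/2$ and $N=M'\lambda$. Together, these facts give the hypothesis of Lemma 3 with $\varepsilon=e^{-c\lambda^2}$. Take $q=\lceil\sqrt\lambda\rceil$. By (E3) and (E4), the four terms of (7) satisfy

$$
\Psi=O(\lambda^{7/4})+O(\lambda)+O(\lambda^{3/2})+O\big(\lambda^{2-(\alpha-2)/8}\big)=o(\lambda^2).
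$$

Thus $1-u\le3e^{-\gamma\lambda}$ by (8). By Lemma 1, $\lambda_{\rm a}\bar A\to1$ uniformly outside $\mathcal N$.

*Step 3 (The exceptional set).* By (4), $1\le\lambda_{\rm a}\bar A\le4/(\xi\mu^{\rm D})$. The Cauchy–Schwarz inequality and (2) give

$$
\mathbb E\big[(\lambda_{\rm a}\bar A)^b\mathbf 1_{\mathcal N}\big]=O\big(e^{(\kappa_{2b}-C)\lambda/2}\big)\to0.\qquad\blacksquare
$$

**Corollary 1 (Square-root law).** *For fixed $\xi\in(0,1)$ and $b\ge1$, under either discipline and as $\lambda\to\infty$,*

$$
\inf_{\lambda_{\rm a}\in(0,1]}P_b^{1/b}=\exp\Big(\Big(\frac\kappa2+o(1)\Big)\lambda\Big).
$$

*In contrast, for fixed $\lambda_{\rm a}$, we have $\inf_\xi P_b^{1/b}=O(\lambda)$.*

*Proof.* Theorem 1(b) gives the upper bound. For the lower bound, fix $\theta\in(0,\kappa/2)$. If $\lambda_{\rm a}\le e^{-\theta\lambda}$, then $\bar A\ge e^{\theta\lambda}$ by Lemma 1. Otherwise Theorem 1(a) gives $P_b^{1/b}\ge e^{\kappa\lambda}$. For the last claim, take $\xi=1/\lambda$ in (2) and (4), and note that $\kappa_b=O(\xi)$ as $\xi\to0$. ∎

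**Remark 1.** The two-step estimate of [1] gives each interferer an independent activity distributed as $\zeta=\xi/(1+\mathcal Z_{\rm a}\xi\mu^{\rm D})$. Evaluate it with the exact law of $\mu^{\rm D}$. If $\lambda_{\rm a}\ge e^{-\theta\lambda}$ with $\theta<\kappa$, then $\zeta\to\xi$ in probability, and dominated convergence shows that the estimate of $P_b$ is $e^{(\kappa_b+o(1))\lambda}$. For $\lambda_{\rm a}=e^{-\theta\lambda}$ with $\kappa/2<\theta<\kappa$, this exceeds the true value by an exponential factor. The optimized estimate of $P_1$ is at least $e^{(\kappa-o(1))\lambda}$.

**Remark 2.** It is noted in [1] that preemption nearly halves the mean PAoI when $\lambda_{\rm a}\to1$ and the success probability is small. By Theorem 1, the ratio of the two spatial means in a dense network tends to two throughout case (a). It tends to one throughout case (b).

## IV. AoI in Bounded Networks

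A bounded network has no surrounding region from which a jam can return. Its threshold is set by a competition between the rare event that creates a jam and the rare event that removes it. A finite network has a unique stationary law, because the all-busy state can be reached from every state in one slot. By monotonicity, $u$ is then nonincreasing in $\lambda_{\rm a}$, in the $g_{ij}$ and in the set of links.

### A. Symmetric Cell

Consider $N$ links with $g_{ij}=g_0>0$ for all $i\ne j$. For example, $g_0=\beta$ if all destinations are at the same place. Let $J_0,L_0$ be the corresponding values of $J,L$, and define

$$
B_0=\frac43\sqrt{aL_0},\qquad t_*=\sqrt{2J_0B_0}.
$$

**Theorem 2.** *Fix $\xi\in(0,1)$, $g_0>0$ and $t>0$, and let $N\to\infty$. If $t<t_*$ and $\lambda_{\rm a}\ge e^{-tN^{3/4}}$, then $\bar A=e^{(J_0+o(1))N}$. If $t>t_*$ and $\lambda_{\rm a}\le e^{-tN^{3/4}}$, then $\lambda_{\rm a}\bar A\to1$. Both limits are uniform in $\lambda_{\rm a}$, and hence*

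$$
\inf_{\lambda_{\rm a}\in(0,1]}\bar A=\exp\big((t_*+o(1))N^{3/4}\big).
$$

*Proof.* See Appendix C. ∎

**Remark 3.** The proof explains the exponent $3/4$. With $\lambda_{\rm a}=e^{-H}$, creating a jam has logarithmic cost about $\sum_n(H-J_0n)^+\approx H^2/(2J_0)$. Delivering a large batch of $k$ out of $n$ updates costs about $an+L_0k^2$. The cost per update is smallest at $k=\sqrt{an/L_0}$, so emptying the cell costs $B_0N^{3/2}$. The two costs agree at $H=t_*N^{3/4}$.

### B. Poisson Network in a Disc

**Theorem 3.** *Fix $\xi\in(0,1)$, $b\ge1$ and $R_0>0$, and keep only the links whose destinations lie in $\mathcal B(o,R_0)$. Under either discipline, as $\lambda\to\infty$,*

$$
\inf_{\lambda_{\rm a}\in(0,1]}P_b^{1/b}=\exp\big(\Theta(\lambda^{3/4})\big).
$$

*Proof.* With probability tending to one, there are at least $N=\lfloor\pi R_0^2\lambda/2\rfloor$ links. All cross gains are at least $g_0=\beta R^\alpha(2R_0+R)^{-\alpha}$. By monotonicity, $u$ is at most its value in the symmetric cell with these parameters. By (4), $\bar A$ is then at least half its value in that cell. Theorem 2 gives the lower bound.

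For the upper bound, let $\lambda_{\rm a}=e^{-H}$ with $H=t\lambda^{3/4}$, and fix $C>\kappa_{2b}$. Except with probability $O(e^{-C\lambda})$, condition (E3) holds with $R_0$ in place of $D+W$. Let $\Gamma=\Gamma'=\Gamma''$ be the whole network. Apply Lemma 2 with $F=\emptyset$, $I=0$, $\tau=\lceil e^{H/2}\rceil$ and $m=H/(12a)$. This gives the hypothesis of Lemma 3 with $\varepsilon=e^{-H^2/(25a)}$.

For $q=\lceil\sqrt\lambda\rceil$, we have $\Psi\le C'\lambda^{3/2}$, where $C'$ does not depend on $t$. If $t^2>25aC'$, then $u\to1$ by (8). Step 3 in the proof of Theorem 1(b) handles the exceptional set, so $P_b=(1+o(1))e^{bH}$. ∎

## V. Numerical Values and Discussion

Take $\xi=0.5$, $\alpha=4$, $\beta=2$ and $R=15$ m, close to the default parameters of [1]. Then $\kappa\approx920$ m² and $\kappa_1\approx1110$ m². For the symmetric cell with $g_0=2$, we get $t_*\approx0.97$. The table shows the growth of the spatial mean $P_1$, with $\lambda$ in links/m².

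| Network and control | Growth of $P_1$ | Constant in the exponent |
|---|---|---|
| Plane, both parameters fixed | $e^{(\kappa_1+o(1))\lambda}$ | 1110 |
| Plane, best $\lambda_{\rm a}$ | $e^{(\kappa/2+o(1))\lambda}$ | 460 |
| Fixed disc, best $\lambda_{\rm a}$ | $\exp(\Theta(\lambda^{3/4}))$ | not determined |
| Plane, best $\xi$ | $O(\lambda)$ | none |

These results are asymptotic. At the default density $10^{-3}$ links/m² of [1], $\kappa\lambda$ is below one, so they do not conflict with the accuracy reported there. They also concern stationary behavior, and a network started empty may run for a long time before it jams. The second and third rows show that a fixed simulation window without outside interference eventually gives the wrong scaling for the infinite network.

## VI. Conclusion

We determined what a common arrival rate can achieve in a dense static ALOHA network with Rayleigh fading, bufferless queues and a fixed access probability below one. In the plane, the stationary network is jammed unless updates arrive more slowly, on the exponential scale, than a link can deliver next to a busy half-plane. The best mean PAoI therefore has half the exponent of the typical saturated value. In a bounded network, simultaneous deliveries reduce its logarithm to the $3/4$ power of the number of links.

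The behavior inside the window $\lambda_{\rm a}=e^{-(\kappa/2+o(1))\lambda}$ remains open, as does the crossover between the two laws when the disc grows with the density.

## Appendix

### A. Proof of Lemma 4

We first show that any $n$ distinct sites are all bad with probability at most $e^{-c\lambda n}$.

Call the bound on $|\Lambda_z^K|$ and the conditions (10) and (11) *local*. By (9), the mean of each sum in (10) or (11) is on the required side of its threshold by at least $\gamma\lambda$. The terms are at most $a$, and the typical link adds at most one term. The Chernoff bound and the Mecke formula show that a local condition fails with probability at most $e^{-c\lambda}$. In case (a) this remains true under $\tilde{\mathbb P}$, because tilting increases the sums in (10) and multiplies the intensity by at most $e^{ab}$. Local conditions at sites more than $2K$ apart are independent. Hence they fail at all sites of a finite set $Z$ with probability at most $e^{-c\lambda|Z|}$.

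Suppose that the remaining condition of case (b) fails throughout $Z$. Then $\sum_jf_Z(y_j)>\gamma\lambda|Z|$, where $f_Z=\sum_{z\in Z}f(\cdot-z)$. Since $\alpha>2$, the function $f_Z$ is bounded uniformly in $Z$. Its integral is at most $\gamma|Z|/2$. The Chernoff bound again gives probability at most $e^{-c\lambda|Z|}$. Among $n$ bad sites, at least half fail in the same one of these two ways, so a union bound over subsets proves the claim.

We now use planar duality for site percolation: a finite nearest-neighbor cluster of good sites is surrounded by a $*$-connected circuit of bad sites, where $*$-adjacency includes diagonals [19]. Thus, if $z$ is not anchored, then for some $n\ge1$ there is a $*$-connected set of $n$ bad sites within distance $2n$ of $z$. If $z$ is bad, we take the set $\{z\}$. There are $e^{O(n)}$ candidate sets of size $n$. Summing over $n$ proves part 1.

For part 2, choose an integer $n_0$ with $cn_0\ge C$, and put $D=2+n_0(4n_0+W+2)$. Except with probability $O(e^{-C\lambda})$, both of the following hold:

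- No site of $\mathcal B(o,D+W+1)$ has such a bad set of size above $n_0$.
- Fewer than $n_0$ sites of $\mathcal B(o,D+W+1+2n_0)$ are bad.

Every unanchored site of $\mathcal B(o,D+W+1)$ is then within distance $2n_0$ of one of these bad sites. Each bad site excludes an interval of radii $r$ of length at most $4n_0+W+2$. Some $r\in[1,D]$ remains. ∎

### B. Proof of Lemma 5

Let $z=z_0,z_1,\dots$ be a self-avoiding path of good sites. Number the epochs backwards, so that epoch $n\ge1$ consists of the slots in $(-n\tau,-(n-1)\tau]$. For $k\ge0$, call $(k,n)$ *open* if $G_{z_{k'}}$ occurs in epoch $n$ for all $k'\ge0$ with $|k'-k|\le1$. Otherwise call it *closed*. A vertex is closed with probability at most $3\varepsilon$. It shares driving variables with at most $\Delta$ vertices, itself included, where $\Delta$ depends only on $K/s$.

Let $\mathcal C$ be the smallest set that contains $(0,1)$ and, with each of its open vertices $(k,n)$, all $(k',n+1)$ with $k'\ge0$ and $|k'-k|\le1$. Induction on $n$ shows the following: if $(k,n)\in\mathcal C$ and epoch $n$ ends in $\mathcal S_{z_k}$, then $\eta(0)\in\mathcal S_z$.

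Level $n$ of $\mathcal C$ is determined by epochs $1,\dots,n-1$. If it is nonempty, let $k_n$ be its smallest element. Given those epochs, $G'_{z_{k_n}}$ occurs in epoch $n$ with probability bounded away from zero. On the event that $\mathcal C$ is infinite, this almost surely happens for some $n$. Therefore

$$
\mathbb P[\eta(0)\notin\mathcal S_z\mid\Phi]\le\mathbb P[\mathcal C\text{ is finite}\mid\Phi].
$$

Suppose that $\mathcal C$ is finite, and draw unit squares around its vertices, with $n$ increasing upwards. Their union is connected through sides. Its outer boundary is a lattice circuit through the lower left corner of the square at $(0,1)$. Let $\ell$ be its length, and let $v$ be the number of closed vertices of $\mathcal C$ whose squares have a side on it.

A top side on the circuit belongs to a closed vertex, so there are at most $v$ top sides. There are equally many bottom sides. If the right side of an open $(k,n)$ is on the circuit, then so is the bottom side of $(k+1,n+1)$. Hence there are at most $2v$ right sides, and equally many left sides. It follows that $\ell\le6v$.

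There are at most $4^\ell$ circuits of length $\ell$, and each has at most $2^\ell$ subsets of adjacent inner squares. Among $v$ vertices, at least $v/\Delta$ use disjoint sets of driving variables. Thus, for small $\varepsilon$,

$$
\mathbb P[\mathcal C\text{ is finite}\mid\Phi]\le\sum_{\ell\ge4}8^\ell(3\varepsilon)^{\ell/(6\Delta)}\le\varepsilon^c.\qquad\blacksquare
$$

### C. Proof of Theorem 2

By monotonicity, it suffices to estimate $u$ at $\lambda_{\rm a}=e^{-H}$, where $H=tN^{3/4}$. The number of busy links is an irreducible Markov chain on $\{0,\dots,N\}$. Let $p$ be its transition matrix and $\pi$ its stationary law. Put $v_n=1-p(n,n)$ and $\hat p(n,n')=p(n,n')/v_n$ for $n'\ne n$.

Let every state $n\ne x$ independently draw an arrow according to $\hat p(n,\cdot)$. Let $w(x)$ be the probability that the arrows lead from every state to $x$. The tree formula [17, Ch. 6] states that

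$$
\pi(x)\propto w(x)/v_x. \tag{15}
$$

*Transition probabilities.* Put $a_k=-\log(1-\xi+\xi e^{-kL_0})$, so that $J_0=a_1<a_2<\cdots$ and $a_k\to a$. If $n$ links hold updates, then $k$ specified ones among them all deliver with probability $\xi^ke^{-L_0k(k-1)-a_k(n-k)}$. Union bounds give

$$
p(n,n+k)\le(Ne^{-H})^k,\qquad p(n,n-k)\le N^ke^{-L_0k(k-1)-a_k(n-k)}, \tag{16}
$$

and $v_n\le Ne^{-H}+Ne^{-J_0(n-1)}$. The first term of this bound is absent for $n=N$.

For admissible transitions we also have

$$
p(n,n+1)\ge ce^{-H},\qquad p(n,n-1)\ge ce^{-J_0n},\qquad p(n,n-k)\ge\tfrac12\xi^ke^{-an-L_0k^2}. \tag{17}
$$

Indeed, the probability of no arrival tends to one, and the probability of an arrival at a specified link only is at least $e^{-H}/2$. With $n$ links holding updates, the probability of no delivery is at least

$$
\max\{(1-\xi)^n,\ 1-ne^{-J_0(n-1)}\}\ge c.
$$

The probability that a specified link alone delivers is at least

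$$
\max\{\xi(1-\xi)^{n-1},\ \xi e^{-J_0(n-1)}-ne^{-a_2(n-2)}\}\ge ce^{-J_0n}.
$$

For the last bound in (17), let $k$ specified links deliver while the others are silent.

Put $n_1=\lfloor(H-2\log N)/J_0\rfloor$. We need four estimates on $w$.

*(i) $-\log w(N)\le H^2/(2J_0)+O(H\log N)$.*

Point every arrow up by one. For $n<2H/J_0$, we have $-\log\hat p(n,n+1)\le(H-J_0n)^++O(\log N)$. For the remaining $n<N$, all other moves have total probability $O(N^2e^{-2H})$, so $\hat p(n,n+1)=1-O(N^2e^{-H})$. Summing over $n$ proves (i).

*(ii) If $x\ge n_1$, then $-\log w(x)\ge H^2/(2J_0)-O(H\log N)$.*

The arrows contain a self-avoiding path from $0$, which we stop on first reaching $[n_1,N]$. It has at most $n_1$ steps, so there are $e^{O(H\log N)}$ possibilities. By (16) and (17), an upward step from a state $1\le n<n_1$ satisfies

$$
-\log\hat p(n,n+k)\ge k(H-2\log N)-J_0n\ge\sum_{l=n}^{\min(n+k,n_1)-1}(H-2\log N-J_0l).
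$$

The single step from $0$ satisfies the same bound with a loss of $H$. All summands are nonnegative, and every $0\le l<n_1$ occurs in some upward step. This proves (ii).

*(iii) If $x<n_1$, then $-\log w(x)\ge(B_0-o(1))N^{3/2}$.*

The arrows contain a self-avoiding path from $N$ to $x$, for which there are $e^{O(N\log N)}$ possibilities. Fix $\epsilon\in(0,1)$. For large $N$ and all $n\ge\epsilon N$, (16) gives

$$
-\log p(n,n-k)\ge2(1-\epsilon)k\sqrt{aL_0n}+2H.
$$

For $k\le N^{1/4}$, this holds because the left side is at least $J_0\epsilon N-o(N)$ and the right side is $O(N^{3/4})$. For $k>N^{1/4}$, the left side is at least $(1-o(1))(an+L_0k^2)$, while $H=o(n)$ and $an+L_0k^2\ge2k\sqrt{aL_0n}$.

We have $v_n\ge ce^{-H}$ for $n<N$ and $v_N\ge e^{-O(N)}$, and the path leaves $N$ only once. It crosses every level above $\epsilon N$ downwards. Hence its total cost $-\sum\log\hat p$ is at least

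$$
2(1-\epsilon)\sqrt{aL_0}\sum_{\epsilon N<l\le N}\sqrt l-O(N).
$$

Letting $N\to\infty$ and then $\epsilon\to0$ proves (iii).

*(iv) $-\log w(0)\le B_0N^{3/2}+O(N\log N)$.*

Descend from $N$ to $0$ by steps of size $k=\min\{n,\lceil\sqrt{an/L_0}\rceil\}$. By (17), the step from $n$ costs at most

$$
2k\sqrt{aL_0n}+O(k)=2\sqrt{aL_0}\sum_{l=n-k+1}^n\sqrt l+O(k).
$$

The total is at most $B_0N^{3/2}+O(N)$. From each state off this path, point up by one if $J_0n\ge H$ and down by one otherwise. These arrows lead to the path, and each has probability at least $c/N$. This proves (iv).

*Completion of the proof.* Note that $H^2/(2J_0)=(t/t_*)^2B_0N^{3/2}$.

If $t>t_*$, then (15), (ii), (iv) and $v_x\ge e^{-O(N)}$ give $\pi(x)\le e^{-cN^{3/2}}$ for $x\ge n_1$. Since $n_1=o(N)$, symmetry gives $u\to1$. By Lemma 1, $\lambda_{\rm a}\bar A\to1$ for all $\lambda_{\rm a}\le e^{-H}$.

If $t<t_*$, then (i)–(iii) give $w(x)/w(N)\le e^{o(N)}$ for all $x<N$. Also $v_N/v_x\le e^{-J_0N+o(N)}$. By (15), $u\le1-\pi(N)\le e^{-J_0N+o(N)}$, and this bound persists for all $\lambda_{\rm a}\ge e^{-H}$. Lemma 1, with $\mu^{\rm D}=e^{-J_0(N-1)}$, gives $\bar A=e^{(J_0+o(1))N}$.

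The formula for the infimum follows from these two cases and $\bar A\ge1/\lambda_{\rm a}$. ∎
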